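# Optimal control of periodic waves on smooth convex planar domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a smooth convex planar domain with positive boundary curvature, the time-periodic Dirichlet wave operator is shown to have the whole real line as spectrum, for every period and every bounded real potential. Its range is therefore never closed. If the control is weighted by a nonzero continuous function which vanishes on the boundary, then a generic periodic force admits no periodic trajectory, and the maximum principle fails for some linear quadratic problems. On the disc it fails for no other nonzero continuous weight.

**Keywords**

Periodic wave equation, closed range, maximum principle, resonance, caustics, unipotent flows

## 1 INTRODUCTION

The problem considered in this paper is

Minimize

$$\int_0^T\big(g(y(t))+h(u(t))\big)\,dt\tag{1}$$

*over all* $y,u\in L^2(Q)$, $Q=\Omega\times(0,T)$, *which satisfy in the weak sense*

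$$y_{tt}-\Delta y=b(x)u+f,\qquad y=0\ \text{ on }\partial\Omega\times\mathbb R,\qquad y(x,t+T)=y(x,t).\tag{2}$$

Here $\Omega$ is a bounded domain, $b\in C(\overline\Omega)$, and $g,h$ are convex functions on $L^2(\Omega)$. The norm and scalar product are written $|\cdot|_2$, $\langle\cdot,\cdot\rangle$ in $L^2(\Omega)$ and $\|\cdot\|$, $(\cdot,\cdot)$ in $L^2(Q)$. Functions on $Q$ are extended periodically, and $C_T$ is the space of continuous $T$-periodic functions with values in $L^2(\Omega)$.

Let $A=-\Delta$ be the Dirichlet Laplacian and $\mu_m=2\pi m/T$. The periodic wave operator $\mathcal W$ is the self-adjoint operator in $L^2(Q)$ which acts on $v(x)e^{i\mu_mt}$ as $A-\mu_m^2$. Equation (2) means that $\mathcal Wy=bu+f$.

Barbu (1996) proved the maximum principle for (1) assuming that the range $R(\mathcal W)$ is closed and that the null space $N(\mathcal W)$ is observed through $b$. He applied this to strings and cubes with $T/\pi$ rational, and left open the case of a localized control in a general domain. Gaps in the spectrum of $\mathcal W$ are also the basis of the existence theory for semilinear equations. On balls they have been obtained by keeping only radial functions and taking special periods (Ben-Naoum and Mawhin (1993), Schechter (1998)).

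A category argument shows that $R(\mathcal W)$ is not closed for most $T$. These theories are made for the exceptional periods, however, and the question is whether a given domain has any. A similar difficulty appears in recent work on weakly damped systems. Laurent and Rivas (2026) construct resonant forces for a Schrödinger equation on the sphere at one period. Muha, Schwarzacher and Webster (2026) do so for a heat–wave system at a dense $G_\delta$ set of periods. They point out that resonance at a fixed period requires an arithmetic alignment of the trapped frequencies with the $\mu_m$.

We prove that a smooth convex planar domain with positive boundary curvature has no exceptional period. For every $T$ and every real $V\in L^\infty(Q)$, the spectrum of $\mathcal W+V$ is $\mathbb R$, with approximate eigenfunctions supported arbitrarily near the boundary (Theorem 1). To our knowledge this is new even for the disc with $V=0$.

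If $b\not\equiv0$ vanishes on the boundary of such a domain, it follows that a generic force is resonant (Theorem 2) and that the maximum principle can fail (Theorem 3), whatever the period. For the disc, a known observability inequality gives the converse of Theorem 3 (Theorem 4). Balls and some other domains in higher dimensions are treated as examples.

The approximate eigenfunctions are waves attached to caustics, an idea of Keller and Rubinow (1960) developed by Lazutkin (1993) and Colin de Verdière (1977). The difficulty is to place their frequencies with an error $o(1/m)$ relative to a prescribed sequence $\mu_m$. This is a problem on rational points near a curve, at the scale where rational conics are an obstruction (see Elkies (2000)). Our main observation is that the curve given by the mean chord length of the billiard has an inflection point at rotation number zero, and so is never a conic.

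Smith (2025) recently proved that sufficiently smooth nondegenerate curves other than rational conics have rational points of denominator $q$ at distance $o(q^{-2})$. Since caustics are available only on a Cantor set, we need a version which holds at almost every point and has prescribed limits. It is proved in Section 2 by the method of Dani and Margulis (1993) and Shah (2009); see Yang (2020) for analytic curves.

## 2 INTEGER POINTS NEAR A CURVE

**Proposition 1** *Let $F$ be a $C^\infty$ function on an open interval, on which*

$$F''<0,\qquad \big(|F''|^{-2/3}\big)'''\ne0,\tag{3}$$

*and let $\nu_0,k_0\in\frac14\mathbb Z$. Then almost every $\rho$ in the interval has the following property. For each $\xi\in\mathbb R$ there are integers $m_j\to+\infty$ and numbers $\nu_j\in\nu_0+\mathbb Z$, $k_j\in k_0+\mathbb Z$ such that*

$$m_jF'(\rho)-\nu_j\to0,\qquad m_j\big(m_jF(\rho)-\nu_j\rho-k_j\big)\to\xi.\tag{4}$$

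The second condition in (3) says that Monge's differential equation of conics holds nowhere.

Let $G=SL_3(\mathbb R)$, and let $\Gamma\subset G$ be the lattice of integer matrices congruent to the identity modulo 4. We set

$$N=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\quad N_1=\begin{pmatrix}0&0&0\\0&0&0\\0&1&0\end{pmatrix},\quad q_*=\begin{pmatrix}0&0&-1\\0&1&0\\-1&0&0\end{pmatrix},$$

and $D_t=\operatorname{diag}(e^t,1,e^{-t})$, $U_r=e^{rN}$. Let $H$ be the identity component of $\{M\in G;\ Mq_*M^\top=q_*\}$. It contains $D_t$ and $U_r$. For each integer $l\ge1$ define

$$\mathcal Q_l=\{l^{-1/3}q;\ q\text{ symmetric with integer entries},\ \det q=-l\},$$

$$Z_l=\{M\Gamma;\ MqM^\top=q_*\text{ for some }q\in\mathcal Q_l\}.$$

We shall use the following known results.

(A) (Bernik, Kleinbock and Margulis (2001), Theorem 1.4.) Every point where $F''\neq0$ has a neighbourhood for which there are $C,c>0$ with this property. If $R\ge1$ and $0<\delta\le1/R$, the set of $\rho$ in the neighbourhood for which

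$$|mF(\rho)-\nu\rho-k|<\delta,\quad |mF'(\rho)-\nu|<1,\quad 0<\max(|m|,|\nu|)<R$$

has a solution in integers has measure at most $C(\delta R)^c$.

(B) A probability measure on $G/\Gamma$ invariant under all $D_t$ and $U_r$ is $H$-invariant (Mozes (1995)). An ergodic $H$-invariant probability measure is the invariant measure on a closed orbit of a connected group containing $H$ (Ratner (1991)).

Since $H$ is a maximal connected subgroup of $G$, such an ergodic measure either is the Haar measure or is carried by an orbit $HM\Gamma$ of finite volume. In the second case Borel's density theorem shows that $M^{-1}q_*(M^{-1})^\top$ is proportional to an integer matrix, so the orbit lies in some $Z_l$.

**Proof of Proposition 1.** *Step 1. Reduction.* Put $w=|F''|^{-1/3}$. Introduce the affine arc length $s$ by $d\rho/ds=w$, and denote $d/ds$ by a dot. The row vector $\gamma=(F(\rho),\rho,1)$ satisfies

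$$\dot\gamma=w(F',1,0),\qquad \ddot\gamma=w'\dot\gamma-w^{-1}(1,0,0),\qquad \dddot\gamma=K\dot\gamma,\qquad K=\tfrac12(w^2)''.$$

By (3), $\dot K\neq0$. The matrix $M(s)$ with rows $\gamma,\dot\gamma,\ddot\gamma$ has determinant 1, and

$$\frac{d}{ds}\,D_tM(s)=(e^tN+e^{-t}KN_1)\,D_tM(s).\tag{5}$$

For $v=(m,-\nu,-k)^\top$ and $P(\rho)=mF(\rho)-\nu\rho-k$ we have

$$D_tM(s)v=\big(e^tP,\ wP',\ e^{-t}(ww'P'-m/w)\big)^\top.\tag{6}$$

Set $z_t(s)=D_tM(s)\Gamma$. We shall prove that, for almost every $s$, the point $z_t(s)$ enters every nonempty open set at arbitrarily large times.

This implies (4). Indeed, let $v_0=(1,-\nu_0,-k_0)^\top$ and choose $M_*\in G$ with $M_*v_0=(\xi,0,-1/w)^\top$. There are $t_j\to\infty$ and $B_j\in\Gamma$ such that $D_{t_j}M(s)B_j\to M_*$. Now $B_jv_0\in v_0+\mathbb Z^3$, and (6) applied to $B_jv_0$ gives $e^{t_j}P\to\xi$, $P'\to0$ and $e^{-t_j}m_j\to1$.

Suppose that the assertion is false. Since $G/\Gamma$ has a countable base, there are a nonempty open set $O$, a time $t_0$ and a compact set $E$ of positive measure such that $z_t(s)\notin O$ for $s\in E$, $t\ge t_0$. We may assume that $E$ is interior to a compact interval $I$ on which (A) applies. Let $\omega$ be a weak limit, along a sequence $\tau\to\infty$, of the measures

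$$\frac1{\tau|E|}\int_0^\tau\!\!\int_E\delta_{z_t(s)}\,ds\,dt.$$

Then $\omega$ is $D_t$-invariant and $\omega(O)=0$.

*Step 2. The measure $\omega$ is a probability carried by $\bigcup_l Z_l$.* Suppose that $D_tM(s)\mathbb Z^3$ contains a nonzero vector shorter than a small $\varepsilon$. By (6), the system in (A) then has a solution with $\delta=\varepsilon e^{-t}$ and $R=e^t$. The set of such $s$ has measure $O(\varepsilon^c)$, uniformly in $t\geq0$. By Mahler's compactness criterion, $\omega$ is a probability measure.

By (5), $D_tM(s+re^{-t})(D_tM(s))^{-1}\to U_r$ as $t\to\infty$, uniformly for $s\in E$. Moreover, the symmetric difference of $E$ and $E+re^{-t}$ has measure tending to zero. Hence $\omega$ is $U_r$-invariant, and so it is $H$-invariant by (B). The Haar measure of $O$ is positive, so almost every ergodic component of $\omega$ is carried by $\bigcup_l Z_l$.

We shall reach a contradiction by proving that $\omega(Z_l)=0$ for each $l$.

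*Step 3. An auxiliary differential equation.* For a symmetric matrix $q\ne0$ put $q_{ij}(s)=\gamma^{(i)}q\,(\gamma^{(j)})^\top$, $0\le i,j\le2$, the derivatives being taken in $s$. Let $\phi=q_{00}$ and $\chi=\dddot\phi-K\dot\phi$. Differentiation gives

$$\begin{gathered}\dot\phi=2q_{01},\qquad\ddot\phi=2q_{11}+2q_{02},\qquad\chi=6q_{12},\\ \dot\chi=6q_{22}+6Kq_{11},\qquad\ddot\chi-4K\chi=6\dot Kq_{11}.\end{gathered}\tag{7}$$

Since $\dot K\neq0$, all the $q_{ij}$ are linear combinations of $\phi,\dots,\phi^{(5)}$ with smooth coefficients independent of $q$. So is $\phi^{(6)}$, which is a combination of the $q_{ij}$. Thus $\phi$ is a nonzero solution of a fixed linear equation of order six.

It follows that, for every interval $J\subset I$,

$$\sup_J|\phi^{(i)}|\le C|J|^{-i}\sup_J|\phi|,\qquad 0\le i\le5,\tag{8}$$

$$\big|\{s\in J;\ |\phi(s)|\le\varepsilon\sup_J|\phi|\}\big|\le\kappa(\varepsilon)|J|,\tag{9}$$

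where $C$ and $\kappa$ are independent of $q$ and $J$, and $\kappa(\varepsilon)\to0$ as $\varepsilon\to0$. To see this, rescale $J$ to $[0,1]$ and normalize the Cauchy data at $0$. The resulting functions, together with the polynomials which are their limits as $|J|\to0$, lie in a compact subset of $C^5[0,1]$ whose members have finitely many zeros. Both estimates follow by compactness.

*Step 4. The sets $Z_l$ have measure zero.* Fix $l$ and a relatively compact open set $\mathcal K\subset G/\Gamma$. Write $|Y|$ for the largest modulus of an entry of a matrix $Y$. The set $\mathcal Q_l$ is $\Gamma$-invariant and uniformly discrete. Hence there is $\eta\in(0,\frac12)$ such that, whenever $M\Gamma\in\mathcal K$, at most one $q\in\mathcal Q_l$ satisfies $|MqM^\top-q_*|<\eta$.

For $\varepsilon<\eta/2$, let $O_\varepsilon$ be the set of $M\Gamma\in\mathcal K$ for which $|MqM^\top-q_*|<\varepsilon$ for some $q\in\mathcal Q_l$. It is an open neighbourhood of $Z_l\cap\mathcal K$.

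Let $t$ be large and let $s_0\in I$ satisfy $z_t(s_0)\in O_\varepsilon$. Take the corresponding $q$ and put

$$Y(s)=D_tM(s)\,q\,M(s)^\top D_t-q_*,\qquad\text{so that}\quad Y_{ij}=e^{(2-i-j)t}q_{ij}-(q_*)_{ij}.$$

Let $J$ be the component of $\{s\in I;\ |Y(s)|<\eta\}$ which contains $s_0$, and let $\Lambda=e^{2t}\sup_J|\phi|$. Then $\Lambda\le\eta$. We claim that $\Lambda\ge c\eta$, with $c>0$ independent of $t,s_0,\varepsilon$.

On $J$ we have $q_{11}\ge\frac12$, so (7) and (8) give $|J|^5\le Ce^{-2t}$. Hence $J\ne I$, and $|Y|=\eta$ at an endpoint of $J$. Since $Nq_*+q_*N^\top=0$, equation (5) gives $|\dot Y|\le C(\eta e^t+e^{-t})$ on $J$. As $|Y(s_0)|<\eta/2$, we obtain $|J|\ge ce^{-t}$.

Now (8) yields $|\phi^{(i)}|\le C\Lambda e^{(i-2)t}$ on $J$. By (7), each of

$$Y_{00},\quad Y_{01},\quad Y_{11}+Y_{02},\quad Y_{12},\quad Y_{22}$$

is $O(\Lambda+e^{-2t})$ there. The identity $\det(q_*+Y)=-1$ then gives $(1+Y_{11})^3=1+O(\Lambda+e^{-2t})$. Thus $|Y|\le C(\Lambda+e^{-2t})$ on $\overline J$. Evaluating at the endpoint proves the claim.

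By (9), the part of $J$ where $|Y|<\varepsilon$ has measure at most $\kappa(\varepsilon/c\eta)|J|$. Consider all the distinct pairs $(q,J)$ obtained as $s_0$ varies. By the choice of $\eta$, each of these intervals contains a point, namely $s_0$, which lies in no other. Among three intervals with a common point, one is covered by the other two. So no point lies in three of them, and $\sum|J|\le2|I|$. We conclude that

$$\omega(Z_l\cap\mathcal K)\le\omega(O_\varepsilon)\le2\kappa(\varepsilon/c\eta)\,|I|/|E|.$$

Letting $\varepsilon\to0$ and enlarging $\mathcal K$, we get $\omega(Z_l)=0$. $\square$

## 3 THE SPECTRUM OF THE PERIODIC WAVE OPERATOR

We make the following hypothesis.

(i) $\Omega\subset\mathbb R^2$ is bounded and convex, and $\partial\Omega$ is a $C^\infty$ curve with everywhere positive curvature.

Let $\mathcal Y$ be the space of functions in $C^\infty(\overline\Omega\times\mathbb R)$ which are $T$-periodic in $t$ and vanish on $\partial\Omega\times\mathbb R$. On $\mathcal Y$ the operator $\mathcal W$ coincides with $\Box=\partial_t^2-\Delta$.

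**Theorem 1** *Assume (i). Let $T>0$ and let $V\in L^\infty(Q)$ be real. Then there are real functions $p_j\in\mathcal Y$ such that*

$$\|p_j\|=1,\qquad\sup_{j,t}|p_j(t)|_2<\infty,\qquad\|\mathcal Wp_j+Vp_j\|\to0,\tag{10}$$

$$p_j(x,t)=0\quad\text{if }\operatorname{dist}(x,\partial\Omega)\ge1/j.\tag{11}$$

*The spectrum of $\mathcal W+V$ is $\mathbb R$, and its range is not closed.*

We need Lazutkin's (1973) theorem on caustics in the smooth form due to Kovachev and Popov (1990); see also Popov (1994) and Kaloshin and Koudjinan (2021), Theorem A.2. It provides coordinates $(\varphi,I)\in\mathbb R/\mathbb Z\times[0,I_0)$ on the phase space of the billiard, smooth up to the circle $I=0$ of positively oriented tangent directions. On a Cantor set of values of $I$, which has positive measure in every neighbourhood of $0$, the billiard map is

$$(\varphi,I)\mapsto(\varphi+c(I)\sqrt I,\ I),\qquad c\in C^\infty,\quad c(0)>0.$$

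We use $\rho=c(I)\sqrt I$ as a parameter. Then $I$ is a smooth function of $\rho^2$. Let $X(\varphi,\rho)\in\partial\Omega$ be the foot point of $(\varphi,I)$. For small $\rho_0$, the map $X$ is smooth on $\mathbb R/\mathbb Z\times[0,\rho_0]$, and each $X(\cdot,\rho)$ is a positively oriented diffeomorphism onto $\partial\Omega$. Omitting the argument $\rho$ and writing $X'=\partial_\varphi X$, we set

$$d(\varphi)=|X(\varphi+\rho)-X(\varphi)|,\qquad e(\varphi)=\frac{X(\varphi+\rho)-X(\varphi)}{d(\varphi)},\qquad\ell(\rho)=\int_0^1d(\varphi)\,d\varphi.$$

The quoted theorem gives a set $\mathcal C\subset(0,\rho_0)$, of positive measure in every neighbourhood of $0$, on which the law of reflection holds:

$$X'(\varphi)\cdot e(\varphi)=X'(\varphi)\cdot e(\varphi-\rho),\qquad\forall\varphi,\quad\rho\in\mathcal C.\tag{12}$$

**Lemma 1** *The function $F=\ell/T$ satisfies (3) on some interval $(0,\rho_1)$. For $\rho\in\mathcal C$, the function $S(\varphi)=\int_0^\varphi X'\cdot e$ satisfies*

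$$S(\varphi+1)=S(\varphi)+\ell'(\rho),\qquad d(\varphi-\rho)+S(\varphi-\rho)=S(\varphi)+\ell(\rho)-\rho\ell'(\rho).\tag{13}$$

**Proof.** The difference $X(\varphi+\rho)-X(\varphi)$ is $\rho$ times a smooth nonvanishing function. So $\ell$ is smooth on $[0,\rho_0]$.

A boundary arc of length $s$, starting at a point of curvature $\varkappa$, has a chord of length $s-\varkappa^2s^3/24+O(s^4)$. The mean length of the arc from $X(\varphi)$ to $X(\varphi+\rho)$ is exactly $|\partial\Omega|\rho$. Hence

$$\ell(\rho)=|\partial\Omega|\rho-c_1\rho^3+O(\rho^4),\qquad c_1>0.$$

It follows that $F''<0$ for small $\rho>0$, and that $|F''|^{-2/3}=\rho^{-2/3}c_2(\rho)$ with $c_2$ smooth and $c_2(0)>0$. The third derivative of this function is asymptotic to a nonzero multiple of $\rho^{-11/3}$. This proves (3).

Next,

$$\ell'(\rho)=\int_0^1\Big(e(\varphi-\rho)\cdot X'(\varphi)+\big(e(\varphi-\rho)-e(\varphi)\big)\cdot\partial_\rho X(\varphi)\Big)d\varphi.$$

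Since $\partial_\rho X$ is parallel to $X'$, (12) gives $\ell'(\rho)=S(1)$. Finally, the derivative of $d(\varphi-\rho)+S(\varphi-\rho)-S(\varphi)$ vanishes by (12), and its mean value is $\ell-\rho\ell'$. $\square$

Now fix $\rho\in\mathcal C$, and let $e^\perp$ be $e$ rotated by $\pi/2$. By convexity and (12),

$$\mathcal N(\varphi):=-X'(\varphi)\cdot e^\perp(\varphi)=X'(\varphi)\cdot e^\perp(\varphi-\rho)>0.$$

Differentiating $d(\varphi)e(\varphi)=X(\varphi+\rho)-X(\varphi)$, we find

$$e'=\theta e^\perp,\qquad\theta(\varphi)=\big(\mathcal N(\varphi)+\mathcal N(\varphi+\rho)\big)/d(\varphi)>0.\tag{14}$$

The map $e$ is homotopic to the unit tangent, so it is a diffeomorphism onto the unit circle. We introduce the phase

$$\Phi(x,\varphi)=(x-X(\varphi))\cdot e(\varphi)+S(\varphi),\qquad\text{for which}\quad\Phi_\varphi=\theta\,(x-X)\cdot e^\perp.$$

Thus $\Phi_\varphi=0$ exactly on the line $x=X(\varphi)+re(\varphi)$, and there

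$$\Phi_{\varphi\varphi}=\theta(\mathcal N-r\theta).\tag{15}$$

This line meets $\overline\Omega$ in the chord $0\le r\le d(\varphi)$.

For integers $m\ge1$ and $\nu$, and for $k\in\mathbb Z-\frac14$, we put

$$\lambda=\mu_m,\qquad\beta=2\pi(mF'(\rho)-\nu),\qquad\zeta=2\pi\lambda\,(mF(\rho)-\nu\rho-k).\tag{16}$$

By a symbol we mean a smooth function $\sigma(x,t,\varphi)$ on $\mathbb R^2\times\mathbb R/T\mathbb Z\times\mathbb R/\mathbb Z$. Convergence and boundedness of symbols refer to the $C^\infty$ topology. Define

$$\mathcal J\sigma(x,t)=\Big(\frac\lambda{2\pi}\Big)^{1/2}\int_0^1e^{i\lambda(\Phi(x,\varphi)-t)-i\beta\varphi}\,\sigma(x,t,\varphi)\,\theta(\varphi)^{1/2}\,d\varphi.$$

The integrand is $T$-periodic in $t$. It is also 1-periodic in $\varphi$, because $\lambda\ell'-\beta=2\pi\nu$. Since $\Phi$ is affine in $x$ with unit gradient,

$$\Box\mathcal J\sigma=\mathcal J(\Box\sigma-2i\lambda\mathcal D\sigma),\qquad\mathcal D=\partial_t+e(\varphi)\cdot\nabla_x.\tag{17}$$

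The next two lemmas use the method of stationary phase with parameters (Hörmander (1983), Section 7.7).

**Lemma 2** *Let $\lambda_j\to\infty$, let $\beta_j$ be bounded and let $\sigma_j\to\sigma$. Then, uniformly in $t$,*

$$\int_\Omega|\mathcal J_j\sigma_j|^2dx\to\int_0^1\!\!\int_0^{d(\varphi)}|\sigma(X(\varphi)+re(\varphi),t,\varphi)|^2\,dr\,d\varphi.$$

**Proof.** Let $\chi\in C_0^\infty(\mathbb R^2)$. Write $\int|\chi\mathcal J\sigma|^2dx$ as an integral in $(x,\varphi,\psi)$ with phase $\Phi(x,\varphi)-\Phi(x,\psi)$. Its gradient in $x$ is $e(\varphi)-e(\psi)$, so only a small neighbourhood of $\psi=\varphi$ contributes.

There we put $x=X(\varphi)+re(\varphi)+se^\perp(\varphi)$. In the variables $(s,\psi)$ the only critical point is $(0,\varphi)$. The critical value is $0$, and the Hessian has determinant $-\theta^2$ and signature $0$. Hence

$$\int|\chi\mathcal J\sigma|^2dx=\int_0^1\!\!\int_{\mathbb R}|(\chi\sigma)(X+re,t,\varphi)|^2dr\,d\varphi+O(\lambda^{-1}),$$

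uniformly for bounded $\sigma$ and $\beta$. It remains to approximate the indicator function of $\Omega$ from above and below by functions $\chi^2$. $\square$

For a symbol $\tau$, we denote its jump under reflection by

$$[\tau](\psi,t)=\tau(X(\psi),t,\psi)-\tau(X(\psi),t,\psi-\rho).$$

**Lemma 3** *There is a smooth function $R(\psi,\beta)$, periodic in $\psi$ and real for $\beta=0$, such that at $x=X(\psi)$*

$$\mathcal J\Big(1+\frac{i\tau}\lambda\Big)=\frac{e^{i\lambda(S(\psi)-t)-i\beta\psi+i\pi/4}}{\mathcal N(\psi)^{1/2}}\Big(\frac i\lambda\big([\tau]+R(\psi,\beta)-\zeta\big)+O(\lambda^{-2})\Big).\tag{18}$$

*The remainder estimate holds with all derivatives in $(\psi,t)$, uniformly for bounded $\beta,\zeta,\tau$.*

**Proof.** Exactly two of the lines pass through $X(\psi)$, namely those with $\varphi=\psi$ and $\varphi=\psi-\rho$. By (14) and (15), the corresponding values of $\Phi_{\varphi\varphi}$ are $\theta(\psi)\mathcal N(\psi)$ and $-\theta(\psi-\rho)\mathcal N(\psi)$.

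The leading contribution of the first point is the factor in front of the parenthesis in (18). By (13) and (16), that of the second point is the same factor multiplied by

$$e^{i(\lambda(\ell-\rho\ell')+\beta\rho-\pi/2)}=e^{2\pi i(mF-\nu\rho-1/4)}=-e^{i\zeta/\lambda}.$$

The next term of each expansion is $i/\lambda$ times a real differential operator applied to the amplitude $e^{-i\beta\varphi}\theta^{1/2}$, and this amplitude is real when $\beta=0$. The parenthesis therefore equals

$$1+\frac i\lambda\big(\tau|_{\varphi=\psi}+R^+\big)-e^{i\zeta/\lambda}\Big(1+\frac i\lambda\big(\tau|_{\varphi=\psi-\rho}+R^-\big)\Big)+O(\lambda^{-2}),$$

with $R^\pm(\psi,0)$ real. We take $R=R^+-R^-$. $\square$

**Proof of Theorem 1.** Let $\delta>0$. We choose $\rho\in\mathcal C\cap(0,\rho_1)$ with three properties:

1. All the chords lie within distance $\delta/4$ of $\partial\Omega$.
2. The conclusion of Proposition 1 holds at $\rho$, for $\nu_0=0$ and $k_0=-\frac14$.
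3. The numbers $1,\rho,F(\rho)$ are rationally independent.

The first holds for small $\rho$ and the second for almost every $\rho$. The third excludes only countably many $\rho$, since $F''<0$. So the choice is possible. We keep $\rho$ fixed and take $\varepsilon>0$.

*Step 1. Smoothing the potential.* The caustic $\{X+(\mathcal N/\theta)e\}$ is a compact null set in the plane. Its preimage under $(\varphi,r)\mapsto X+re$ is also null, because the Jacobian $|\mathcal N-r\theta|$ vanishes only on a curve. By Lemma 2 there is a smooth function $0\le\chi_0\le1$, equal to 1 near the caustic, such that

$$2\|V\|_\infty\|\chi_0\mathcal J1\|\le\varepsilon/2$$

for all large $\lambda$ and $|\beta|\le1$.

On $\overline\Omega\cap\operatorname{supp}(1-\chi_0)$ the quantity $|\Phi_\varphi|+|\Phi_{\varphi\varphi}|$ is bounded below. By van der Corput's lemma, $\mathcal J1$ is uniformly bounded there. Take a real $T$-periodic function $V_0\in C^\infty(\mathbb R^2\times\mathbb R)$, with $|V_0|\le\|V\|_\infty$, sufficiently close to $V$ in $L^2(Q)$. Then

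$$\|(V-V_0)\mathcal J1\|\le\varepsilon\qquad\text{for all large }\lambda\text{ and }|\beta|\le1.\tag{19}$$

*Step 2. The transport equation.* Put $r=(x-X(\varphi))\cdot e(\varphi)$. For a smooth function $\alpha$ on $\mathbb R/\mathbb Z\times\mathbb R/T\mathbb Z$, let

$$\tau_0=\alpha(\varphi,t-r)-\frac12\int_0^rV_0\big(X(\varphi)+r'e(\varphi),\,t-r+r'\big)\,dr'.$$

Then $2\mathcal D\tau_0+V_0=0$ on the lines $x=X+re$. Moreover,

$$[\tau_0](\psi,t)=\alpha(\psi,t)-\alpha\big(\psi-\rho,\,t-d(\psi-\rho)\big)+V_1(\psi,t),$$

where $V_1$ is smooth, real and independent of $\alpha$.

The function $S_0(\psi)=S(\psi)-\ell'\psi$ is periodic, and (13) gives $d(\psi-\rho)=\ell+S_0(\psi)-S_0(\psi-\rho)$. In the coordinates $(\psi,t-S_0(\psi))$, the map $(\psi,t)\mapsto(\psi-\rho,t-d(\psi-\rho))$ is therefore the translation by $(-\rho,-\ell)$. By property 3 this translation fixes no nontrivial character of the torus.

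Let $\zeta_*\in\mathbb R$ be the mean value of $R(\cdot,0)+V_1$. By truncating Fourier series, we can choose $\alpha$ so that

$$E_*=\zeta_*-R(\cdot,0)-[\tau_0]\qquad\text{satisfies}\qquad2|\partial_tE_*|+2|E_*|/d\le\varepsilon.$$

*Step 3. The choice of harmonics.* Apply Proposition 1 with $\xi=T\zeta_*/4\pi^2$. It gives parameters (16) such that $\lambda_j\to\infty$, $\beta_j\to0$ and $\zeta_j\to\zeta_*$. Define

$$E_j=\zeta_j-R(\cdot,\beta_j)-[\tau_0],\qquad\tau_j=\tau_0+E_j(\varphi,t)\Big(1-\frac r{d(\varphi)}\Big),\qquad z_j=\mathcal J_j\Big(1+\frac{i\tau_j}{\lambda_j}\Big).$$

Then $E_j\to E_*$ in $C^\infty$. By (17),

$$(\Box+V)z_j=\mathcal J_j(2\mathcal D\tau_j+V_0)+(V-V_0)\mathcal J_j1+\frac i{\lambda_j}\big(\mathcal J_j\Box\tau_j+V\mathcal J_j\tau_j\big).$$

The limit of the symbols $2\mathcal D\tau_j+V_0$ has modulus at most $\varepsilon$ on the chords. So Lemma 2 and (19) give

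$$\limsup_j\|(\Box+V)z_j\|\le\varepsilon\big(1+\sqrt{T\ell}\big),\qquad|z_j(t)|_2^2\to\ell\ \text{ uniformly in }t.\tag{20}$$

*Step 4. The boundary condition and the support.* By construction, $[\tau_j]+R(\cdot,\beta_j)-\zeta_j=0$. By Lemma 3, the derivatives of order $i\le2$ of the boundary trace of $z_j$ are $O(\lambda_j^{i-2})$.

Let $\Pi$ be the nearest point projection on $\partial\Omega$, and take $\chi\in C_0^\infty(\mathbb R)$ with $\chi(0)=1$. The function

$$w_j(x,t)=\chi\big(\lambda_j\operatorname{dist}(x,\partial\Omega)\big)\,z_j(\Pi x,t)$$

is bounded in $C^2$ and is supported in a layer of width $O(1/\lambda_j)$. Hence $z_j-w_j$ belongs to $\mathcal Y$ and still satisfies (20).

At points of $\Omega$ whose distance from $\partial\Omega$ is at least $\delta/2$, the phase has no critical point. There $z_j$ and all its derivatives decrease faster than any power of $\lambda_j$. We may therefore multiply by a fixed cutoff function, keeping (20), so that the result vanishes at distance at least $\delta$ from $\partial\Omega$.

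We now choose $\varepsilon$ small relative to $\sqrt{T\ell}$, take $j$ large, and normalize the larger of the real and imaginary parts. This gives a real $p\in\mathcal Y$, supported within distance $\delta$ of the boundary, with

$$\|p\|=1,\qquad|p(t)|_2\le2T^{-1/2},\qquad\|(\mathcal W+V)p\|\le\delta.$$

Taking $\delta=1,\frac12,\frac13,\dots$ proves (10) and (11).

Replacing $V$ by $V-c$, we see that every real $c$ is in the spectrum of $\mathcal W+V$. Finally, a self-adjoint operator whose spectrum accumulates at $0$ does not have closed range. $\square$

**Corollary 1** *Under Hypothesis (i), for every $T>0$ the numbers $\Lambda-(2\pi m/T)^2$, where $\Lambda$ is an eigenvalue of $A$ and $m\in\mathbb Z$, are dense in $\mathbb R$.*

Barbu's notion of $p$-stabilizability allows closed range to be restored by a feedback. The analogue for $\mathcal W$ is also excluded.

**Corollary 2** *Assume (i), and let $b=0$ on $\partial\Omega$. There is no bounded operator $\mathcal F$ on $L^2(Q)$ such that $\mathcal W-b\mathcal F$ has closed range of finite codimension.*

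**Proof.** Take $V=0$. By (11), $p_j\to0$ weakly and $\|bp_j\|\to0$. Hence $(\mathcal W-b\mathcal F)^*p_j\to0$ while $\|p_j\|=1$. So the adjoint cannot have both closed range and a finite dimensional null space. $\square$

## 4 NONEXISTENCE OF PERIODIC TRAJECTORIES

Consider the more general control system

$$y_{tt}-\Delta y+a(x)y_t+\phi(x,t,y)=b(x)u+f\ \text{ in }\Omega\times(0,\infty),\qquad y=0\ \text{ on }\partial\Omega,\tag{21}$$

under the following hypotheses.

(ii) $b\in C(\overline\Omega)$ vanishes on $\partial\Omega$.

(iii) $a\in L^\infty(\Omega)$ has compact support in $\Omega$, and $\phi$ is a Carathéodory function. There is a real $V\in L^\infty(Q)$ such that, for every $\delta>0$ and some constant $C_\delta$,

$$|\phi(x,t,y)-V(x,t)y|\le\delta|y|+C_\delta.$$

This includes the linear wave, Klein–Gordon and sine-Gordon equations. A weak solution is a pair $(y,u)$, square integrable on each $\Omega\times(0,\tau)$, such that

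$$\iint\big(y(\Box z-az_t)+\phi(x,t,y)z\big)\,dx\,dt=\iint(bu+f)z\,dx\,dt$$

for all smooth $z$ which vanish on $\partial\Omega$ and have compact support in $\overline\Omega\times(0,\infty)$.

**Theorem 2** *Assume (i), (ii), (iii), with $T>0$ arbitrary. For every $f$ in a dense $G_\delta$ subset of $C_T$, all weak solutions of (21) satisfy*

$$\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\big(|y(t)|_2^2+|u(t)|_2^2\big)\,dt=+\infty.\tag{22}$$

*In particular, for these $f$ there is no periodic pair $(y,u)$.*

**Proof.** Let $p_j$ be given by Theorem 1. After discarding finitely many terms we have $ap_j=0$. Suppose that, for some weak solution, the mean value in (22) is at most $R^2$ along a sequence $\tau\to\infty$.

Take $z=\chi(t/\tau)p_j$, where $\chi\in C_0^\infty(0,1)$ and $\int\chi=1$. Divide the weak formulation by $\tau$ and pass to the limit along this sequence. The terms containing derivatives of $\chi$ tend to zero, and we get $|(f,p_j)|\le\varepsilon_j(R)$, where

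$$\varepsilon_j(R)=C\Big(R\|(\mathcal W+V)p_j\|+R\|bp_j\|+\inf_{\delta>0}\big(\delta R+C_\delta\|p_j\|_{L^1(Q)}\big)\Big).$$

The constant $C$ depends only on $T$ and $\chi$. By (10) and (11), $\varepsilon_j(R)\to0$.

The set $\{f\in C_T;\ |(f,p_j)|\le\varepsilon_j(R),\ \forall j\}$ is closed. If it contains $f$ and $s\neq0$, then it does not contain $f+sp_j$ for large $j$. Since $\{p_j\}$ is bounded in $C_T$, this set has empty interior. The complement of the union of these sets over $R=1,2,\dots$ has the required property. $\square$

## 5 THE MAXIMUM PRINCIPLE

We return to problem (1) and assume that

(j) $g,h:L^2(\Omega)\to\mathbb R$ are convex and continuous, with $g(v),h(v)\le C(1+|v|_2^2)$, and $f\in L^2(Q)$.

As in Barbu (1996), an optimal pair $(y^*,u^*)$ is said to satisfy the maximum principle if there are $p,\eta\in L^2(Q)$ such that

$$\mathcal Wp=-\eta,\qquad\eta(t)\in\partial g(y^*(t)),\qquad bp(t)\in\partial h(u^*(t))\quad\text{a.e. }t\in(0,T).\tag{23}$$

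The eigenfunctions of $A$ are analytic in $\Omega$. So if $b\not\equiv0$, then

$$(A-\mu_m^2)v=0,\quad bv=0\quad\Longrightarrow\quad v=0.\tag{24}$$

In particular there are no abnormal multipliers, that is, no nonzero solutions of $\mathcal Wp=0$, $bp=0$.

**Theorem 3** *Assume (i), (ii) and $b\not\equiv0$. Let $T>0$ be arbitrary and let $h(u)=\frac12|u|_2^2$. In each of the following classes there are data for which problem (1) has a unique optimal pair, and this pair does not satisfy the maximum principle.*

*(a) $g(y)=\frac12|y|_2^2$ and $f\in C_T$.*

*(b) $g(y)=\frac12|y|_2^2+g_1(y)$ with $g_1$ convex and Lipschitz, and $f=bf_0$ with $f_0\in C_T$.*

Part (b) shows that the interiority hypothesis (jjj) of Barbu (1996) does not restore the maximum principle.

**Proof.** The operator $(A-\mu_m^2)^2+b^2$ has compact resolvent. Let $\delta_m^2$ be its least eigenvalue and $e_m$ a real normalized eigenfunction. By (24), $\delta_m>0$.

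Take $p_j$ from Theorem 1 with $V=0$, so that $\|\mathcal Wp_j\|^2+\|bp_j\|^2\to0$, and expand $p_j$ in a real Fourier series in $t$. By Parseval's identity one of the coefficients, normalized in $L^2(\Omega)$, is a function $v_j$ with

$$\delta_{m_j}^2\le|(A-\mu_{m_j}^2)v_j|_2^2+|bv_j|_2^2\le\|\mathcal Wp_j\|^2+\|bp_j\|^2.$$

The supports of the $v_j$ shrink to $\partial\Omega$. Since every $\delta_m$ is positive, $m_j\to\infty$. Passing to a subsequence, we may assume that $2\le m_1<m_2<\cdots$ and that the right-hand side is at most $4^{-j}$.

In both cases we shall construct an admissible pair $(y^*,u^*)$ such that

$$\partial g(y^*(t))=\{\eta(t)\},\qquad\eta=-\sum_j\mathcal W\pi_j,\qquad u^*=\sum_jb\pi_j.\tag{25}$$

Here the series converge in $C_T$, the $\pi_j$ belong to distinct harmonics, and $\|\pi_j\|^2=T/2$ for $j\ge1$.

This is sufficient. For any admissible $(y,u)$ we have $\mathcal W(y-y^*)=b(u-u^*)$, and so, term by term,

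$$(\eta,y-y^*)+(u^*,u-u^*)=0.$$

By strict convexity, $(y^*,u^*)$ is the unique optimal pair. If $p$ satisfied (23), then by (24) and (25) its component of frequency $\mu_{m_j}$ would be $\pi_j$ for every $j\geq1$. This is impossible for $p\in L^2(Q)$.

(a) Take $\pi_j=e_{m_j}\cos\mu_{m_j}t$ for $j\ge1$. Define $\eta$ and $u^*$ by the series in (25), and put $y^*=\eta$. Since $\mathcal W$ is closed,

$$\mathcal Wy^*-bu^*=-\sum_j\delta_{m_j}^2\pi_j.$$

The right-hand side belongs to $C_T$, and we take it as $f$.

(b) The operator $A-\mu_1^2$ is injective on $C_0^\infty(\Omega)$. So there are $\chi_1,\chi_2\in C_0^\infty(\{b\ne0\})$ such that the functions $w_i=(A-\mu_1^2)\chi_i$ are orthonormal. We may assume that all the $v_j$ vanish near the supports of $\chi_1$ and $\chi_2$. Set

$$y^*=w_1\cos\mu_1t+w_2\sin\mu_1t,\qquad\pi_0=-2(\chi_1\cos\mu_1t+\chi_2\sin\mu_1t),$$

and $\pi_j=v_j\cos\mu_{m_j}t$ for $j\ge1$. Define $\eta$ and $u^*$ by the series in (25), taken over $j\ge0$. Then $\eta=2y^*+\eta_1$, where $\eta_1(t)$ is orthogonal to $w_1$ and $w_2$. Let

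$$g_1(y)=\max_s\,\langle y^*(s)+\eta_1(s),\,y\rangle,\qquad f_0=b^{-1}\mathcal Wy^*-u^*.$$

Here $\mathcal Wy^*$ has compact support in $\{b\neq0\}$, so $f_0\in C_T$ and the pair is admissible.

At $y=y^*(t)$ the function to be maximized is $\cos\mu_1(s-t)$. Its only maximum point modulo $T$ is $s=t$. Hence $\partial g_1(y^*(t))=\{y^*(t)+\eta_1(t)\}$, and (25) holds. $\square$

**Theorem 4** *Let $\Omega$ be a disc, $T>0$ and $b\in C(\overline\Omega)$, $b\not\equiv0$. The maximum principle holds for all optimal pairs of all problems (1) satisfying (j) if and only if $b$ is nonzero at some point of $\partial\Omega$.*

**Proof.** Necessity is contained in Theorem 3. For sufficiency we use Theorem 1.2 of Anantharaman, Léautaud and Macià (2016). It states that the Schrödinger group of the disc is observable in $L^2$, in any positive time, from every relatively open subset of $\overline\Omega$ which meets $\partial\Omega$. Thus

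$$|v|_2^2\le C\int_0^1|be^{-itA}v|_2^2\,dt,\qquad\forall v\in L^2(\Omega).\tag{26}$$

We pass to a resolvent estimate in the usual way (see Burq and Zworski (2004)). For real $z$, $v\in D(A)$ and $t\geq0$ we have $|e^{-itA}v-e^{-itz}v|_2\le t|(A-z)v|_2$. Hence

$$|v|_2^2\le C\big(|(A-z)v|_2^2+|bv|_2^2\big).$$

Taking $z=\mu_m^2$ and summing over the harmonics gives $\|p\|^2\le C(\|\mathcal Wp\|^2+\|bp\|^2)$.

The closed operator $L(y,u)=bu-\mathcal Wy$ has the adjoint $L^*p=(-\mathcal Wp,bp)$. By the last inequality $R(L^*)$ is closed, so it equals $N(L)^\perp$. By (j), the cost is a continuous convex functional on $L^2(Q)^2$. At a minimum point on a translate of $N(L)$ it therefore has a subgradient in $N(L)^\perp$, that is, of the form $L^*p$. The subgradients of the integral (1) are given pointwise in $t$, and (23) follows. $\square$

**Examples.**

**1°. Domains with holes and solid tori.** By (11), Theorem 1 remains true if finitely many disjoint smooth holes are removed from the interior of a domain satisfying (i).

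Next let $\Omega_0$ satisfy (i), with $\overline\Omega_0\subset\{(r,z);\ r>0\}$. For $n\ge3$ let

$$\Omega=\{(x',z)\in\mathbb R^{n-1}\times\mathbb R;\ (|x'|,z)\in\Omega_0\}.$$

On axially symmetric functions, the substitution $y=r^{1-n/2}\tilde y$ turns $-\Delta$ into $-\partial_r^2-\partial_z^2+(n-2)(n-4)/4r^2$. The added potential is bounded on $\Omega_0$. Hence Theorem 1 holds in $\Omega$ for axially symmetric $V$. In both situations Theorem 3 follows with the same proof.

**2°. Balls.** Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge3$. We claim that, for every $T$, the spectrum of $\mathcal W$ is $\mathbb R$ and Theorem 3(a) holds.

The eigenvalues of $A$ are the squares of the positive zeros of the Bessel functions $J_\nu$, where $\nu=l+n/2-1$ and $l=0,1,\dots$ Debye's expansion (Watson (1944), Section 8.41) gives

$$J_\nu(z)=(2/\pi)^{1/2}(z^2-\nu^2)^{-1/4}\big(\cos\Theta+z^{-1}B(\nu/z)\sin\Theta+O(z^{-2})\big),$$

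$$\Theta=(z^2-\nu^2)^{1/2}-\nu\arccos(\nu/z)-\pi/4.$$

Here $B$ is continuous, and the estimate is uniform for $\nu/z$ in compact subsets of $(0,1)$.

The function $F(\rho)=(2/T)\sin\pi\rho$ satisfies (3) for small $\rho>0$, as in Lemma 1. Apply Proposition 1 with $\nu_0=n/2$ and $k_0=-\frac14$. Put $\lambda_j=\mu_{m_j}$ and $z=\lambda_j+c/\lambda_j$, with $c$ bounded. By (4), $\arccos(\nu_j/z)=\pi\rho+o(1/\lambda_j)$. Since $\arccos(\nu_j/z)$ is a critical point of $\vartheta\mapsto z\sin\vartheta-\nu_j\vartheta$, we obtain

$$\Theta=\pi\big(k_j-\tfrac14\big)+\lambda_j^{-1}\big(2\pi^2\xi/T+c\sin\pi\rho+o(1)\big).$$

The last factor in Debye's formula is therefore

$$\pm\lambda_j^{-1}\big(2\pi^2\xi/T+c\sin\pi\rho-B(\cos\pi\rho)+o(1)\big).$$

It changes sign at $c=c_0+o(1)$, where $c_0$ can be prescribed by the choice of $\xi$. This gives eigenvalues $z_j^2$ with $z_j^2-\mu_{m_j}^2\to2c_0$, so the spectrum is $\mathbb R$.

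The corresponding normalized eigenfunctions satisfy $l_j^2\int v_j^2|x|^{-2}dx\le\int|\nabla v_j|^2dx=z_j^2$. Hence

$$\limsup_j\int_\Omega(|x|^{-2}-1)v_j^2\,dx\le\tan^2\pi\rho.$$

Take $c_0=0$ and let $\rho\to0$. Under (ii) we obtain $\inf_m\delta_m=0$, which is all that the proof of Theorem 3(a) requires.

**3°. Cases in which the maximum principle holds.** The sufficiency proof in Theorem 4 uses only (26). This inequality holds on a cube for every $b\not\equiv0$ (Jaffard (1990), Komornik (1992)). It also holds on a smooth bounded domain if $b$ has no zero on $\partial\Omega$ (Machtyngier (1994)). In these cases the maximum principle holds under (j) for every period. Thus a control with compact support in the interior is sufficient for the maximum principle at every period on the square, and at no period under Hypothesis (i).

**Remark.** The proof gives no rate of convergence in (10), and the forces in Theorems 2 and 3 are not asserted to be smooth. We do not know whether Theorem 1 holds for all smooth strictly convex domains in $\mathbb R^n$, $n\ge3$. For planar domains satisfying (i) other than the disc, Theorem 3 and Example 3° leave undecided the weights which vanish on only a part of the boundary.
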